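\documentclass[11pt]{amsart}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\title{Games with perfect information beyond translation-invariant charges}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We consider finite two-player zero-sum stochastic games whose payoff is the integral of the expected stage payoffs against a charge. Neyman showed that games with perfect information, irreducible games and single-controller games have a value under every translation-invariant charge. For every diffuse charge $\mu$ that is not translation-invariant, we construct a patient valuation $\nu$ and a deterministic four-state game with perfect information that has no value under $\alpha\mu+(1-\alpha)\nu$ for all sufficiently small $\alpha>0$. Hence the translation-invariant charges form the largest convex set of diffuse charges that contains the patient valuations and under which all games with perfect information have a value. If a charge is invariant only under translation by $d\ge2$ stages, the upper and lower values of a game with perfect information and payoffs in $[0,1]$ can differ by $(d-1)/(d+1)$, and never differ by more than $(d-1)/d$. Under every nonprincipal ultrafilter, a deterministic two-state game with perfect information has lower value $0$ and upper value $1$, and six-state irreducible games come arbitrarily close to these values. Single-controller games, however, have a value under every charge.
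\end{abstract}

\maketitle

\section{Introduction}

Neyman \cite{Ney26} investigates zero-sum stochastic games in which the sequence of expected stage payoffs is integrated against a charge, that is, a finitely additive probability on the set $\mathbb N$ of stages. When the charge is a patient valuation in the sense of \cite{Ney23}, every game has a value, by the theorem of Mertens and Neyman \cite{MN81}. For the larger class of translation-invariant charges, Neyman shows that the value may fail to exist, already in the Big Match. He also proves a positive result \cite[Remark~7]{Ney26}: if both players have stationary limiting-average optimal strategies, then the game has a value under every translation-invariant charge. This covers games with perfect information, irreducible games and single-controller games. All games in the present paper have finitely many states and actions.

We ask how far the hypothesis of translation invariance in this positive result can be weakened. Flesch, Predtetchinski, Sudderth and Venel \cite{FPSV} show that, under a general diffuse charge, a Markov decision process (MDP) need not have an optimal strategy. An MDP, however, always has a value. One might expect the same of a game with perfect information and deterministic transitions, which has neither the simultaneous moves of the Big Match nor any chance moves.

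Our main result, Theorem~\ref{thm:main}, shows that every diffuse charge that is not translation-invariant gives rise to a counterexample. Put
\[
 \kappa(\mu)=\sup_{E\subseteq\mathbb N}|\mu(E+1)-\mu(E)|,
\]
and denote the lower and upper values under a charge $\lambda$ by $\underline v(\lambda)$ and $\overline v(\lambda)$. For $c>0$ we define a deterministic game $G_c$ with perfect information and four states. Given a diffuse charge $\mu$, we construct a patient valuation $\nu$ such that, for all $c,\varepsilon>0$ and all sufficiently small $\alpha>0$, the charge $\lambda=\alpha\mu+(1-\alpha)\nu$ satisfies
\[
 2\alpha\bigl(\kappa(\mu)-c-\varepsilon\bigr)
 \le \overline v(\lambda)-\underline v(\lambda)
 \le 2\alpha(1+c)\kappa(\mu)
\]
in $G_c$. If $c<\kappa(\mu)$, the game therefore has no value for small $\alpha$, although the players are free to randomize.

This characterizes translation invariance in terms of the existence of the value (Corollary~\ref{cor:largest}). Among the convex sets of diffuse charges that contain the patient valuations and under which every game with perfect information has a value, there is a largest one, namely the set of translation-invariant charges. Convexity cannot be omitted here, since some individual non-invariant charges do give a value to all these games (Remark~\ref{rem:nonconvex}).

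The gap can also be large. Theorem~\ref{thm:ultra} exhibits a deterministic two-state game with perfect information and $0$--$1$ payoffs in which
\[
 \underline v(\lambda)=0,\qquad \overline v(\lambda)=1
\]
for \emph{every} diffuse $\{0,1\}$-valued charge $\lambda$. It also gives, for each $\varepsilon\in(0,1/2)$, an irreducible six-state game in which $\underline v(\lambda)\le\varepsilon$ and $\overline v(\lambda)\ge1-\varepsilon$ for all such $\lambda$. Theorem~\ref{thm:periodic} concerns charges with $\lambda(E+d)=\lambda(E)$ for a fixed $d\ge2$. It gives such a charge and a deterministic game with perfect information and $0$--$1$ payoffs for which
\[
 \underline v(\lambda)=\frac1{d+1},\qquad
 \overline v(\lambda)=\frac d{d+1}.
\]
For these charges, no game with perfect information and payoffs in $[0,1]$ has a gap larger than $1-1/d$. The third of the classes above behaves differently: by Theorem~\ref{thm:single}, a single-controller game has a value under every charge.

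It is classical that ultrafilters produce undetermined games. If two players alternately claim finite sets of integers, each trying to make his union belong to the ultrafilter, then strategy stealing shows that neither has a winning pure strategy; see \cite[Section~28]{Kan}. Our games have finitely many states and actions, and the replies we construct must defeat randomized strategies. Recall that Borel payoffs never produce such examples \cite{Mar98}. The option of moving one unit of payoff between consecutive stages, which appears in $G_c$, is adapted from the MDP of \cite{FPSV}. The ultrafilter that defines $\nu$ is obtained from an independent family, a standard tool of set theory \cite{Hau36,EK65,Kun72}. All our results are theorems of ZFC.

\section{Charges, games and ultrafilters}

\paragraph{Charges.}
For a charge $\lambda$ on $\mathbb N=\{1,2,\ldots\}$ and a bounded sequence $g$, let $\lambda(g)$ be the integral of $g$, and let $(Sg)_t=g_{t+1}$. We call $\lambda$ \emph{diffuse} if it vanishes on finite sets, and \emph{$d$-invariant} if $\lambda(E+d)=\lambda(E)$ for all $E$. A $d$-invariant charge is diffuse and satisfies $\lambda(S^dg)=\lambda(g)$. The \emph{translation-invariant} charges are the $1$-invariant ones, that is, those with $\kappa(\lambda)=0$.

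By \cite[Theorem~2]{Ney23}, the \emph{patient valuations} are the charges $\nu$ such that
\[
 \liminf_{n\to\infty}\frac1n\sum_{t=1}^ng_t
 \le\nu(g)\le
 \limsup_{n\to\infty}\frac1n\sum_{t=1}^ng_t
\]
for all bounded $g$. They are translation-invariant.

\begin{lemma}\label{lem:kappa}
Let $\lambda$ be a diffuse charge. Then $|\lambda(f-Sf)|\le\kappa(\lambda)$ for every $f:\mathbb N\to[0,1]$, and
\[
 \inf_{E\subseteq\mathbb N}\lambda(\mathbf 1_E-S\mathbf 1_E)=-\kappa(\lambda).
\]
\end{lemma}

\begin{proof}
We have $S\mathbf 1_{E+1}=\mathbf 1_E$, and every subset of $\mathbb N$ has the form $E+1$ once stage $1$ is removed from it. Since $\lambda$ is diffuse, the numbers $\lambda(\mathbf 1_F-S\mathbf 1_F)$, $F\subseteq\mathbb N$, are exactly the numbers $\lambda(E+1)-\lambda(E)$, $E\subseteq\mathbb N$. Replacing $F$ by its complement reverses the sign. This proves the equality, and also the inequality for indicators. A general $f$ is the uniform limit of the averages $\frac1m\sum_{j=1}^m\mathbf 1_{\{f\ge j/m\}}$.
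\end{proof}

\paragraph{Games.}
The players observe all past states and actions and use behavioral strategies. Player~1 maximizes. A strategy is \emph{Markov} if it depends only on the stage and the current state. For a fixed initial state and strategies $\sigma,\tau$, let $g_t(\sigma,\tau)$ be the expected payoff at stage $t$, and put $\lambda(\sigma,\tau)=\lambda(g(\sigma,\tau))$. The game \emph{has a value under $\lambda$} if
\[
 \underline v(\lambda)=\sup_\sigma\inf_\tau\lambda(\sigma,\tau)
 \qquad\text{and}\qquad
 \overline v(\lambda)=\inf_\tau\sup_\sigma\lambda(\sigma,\tau)
\]
are equal.

A game has \emph{perfect information} if in each state at most one player has more than one action. It is \emph{irreducible} if every pair of stationary strategies induces an irreducible Markov chain on the states. It is a \emph{single-controller} game if the transitions are independent of the actions of one of the two players. In each of these classes both players have stationary limiting-average optimal strategies; see \cite{LL69} and \cite[Section~17]{BK78}.

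\paragraph{Ultrafilters.}
A nonprincipal ultrafilter $\mathcal U$ on $\mathbb N$ defines the diffuse $\{0,1\}$-valued charge $u_{\mathcal U}(g)=\lim_{t\to\mathcal U}g_t$, and all diffuse $\{0,1\}$-valued charges are of this form. When a member of $\mathcal U$ is split into finitely many sets, one of them lies in $\mathcal U$. For these facts and for ultrafilter limits of charges, see \cite[Section~2]{Ney26}.

The next lemma is the classical existence of a large independent family \cite{Hau36,EK65}, in the form in which we use it.

\begin{lemma}\label{lem:independent}
There are functions $f_\theta:\mathbb N\to\mathbb Z$, $\theta\in\mathbb R$, with the following property. For every family of integers $(i_\theta)_{\theta\in\mathbb R}$, some nonprincipal ultrafilter contains all the sets $\{n:f_\theta(n)=i_\theta\}$.
\end{lemma}

\begin{proof}
List the polynomials with rational coefficients as $Q_1,Q_2,\ldots$, and put $f_\theta(n)=\lfloor Q_n(\theta)\rfloor$. Given finitely many distinct reals $\theta$, choose a real polynomial that takes the value $i_\theta+1/2$ at each of them. Small perturbations of its coefficients give infinitely many $n$ with $f_\theta(n)=i_\theta$ for all these $\theta$. Thus the sets in the statement, together with the cofinite sets, have the finite intersection property, and so they lie in an ultrafilter.
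\end{proof}

The last lemma of this section applies to every nonprincipal ultrafilter. When $L(F)$ depends only on $\max F$, it follows from the theorem of de Bruijn and Erd\H os on free sets \cite{dBE51}. We need the general case because a strategy may depend on the entire history.

\begin{lemma}\label{lem:avoid}
Let $m\in\mathbb N$, and assign to every finite $F\subseteq\mathbb N$ a set $L(F)\subseteq\mathbb N$ with at most $m$ elements. Then every nonprincipal ultrafilter contains a set $B$ such that
\[
 n\notin L\bigl(B\cap\{1,\ldots,n-1\}\bigr)
 \qquad\text{for every }n\in B.
\]
\end{lemma}

\begin{proof}
Choose $n_0$ larger than all elements of $L(\emptyset)$. We color the integers $n\ge n_0$ in increasing order, using $4m$ colors. When $n$ is about to be colored, let $F_i$ be the set of integers that already have color $i$. For $u\ge n$, call color $i$ \emph{open} for $u$ if $u\notin L(F_i)$, and call $u$ \emph{critical} if at most $2m$ colors are open for it. A critical integer lies in at least $2m$ of the $4m$ sets $L(F_i)$. Hence there are never more than $2m$ critical integers.

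We keep an open color reserved for each critical integer, with different colors for different integers. At $n=n_0$ no integer is critical.

If $n$ is critical, give it its reserved color. Otherwise more than $2m$ colors are open for $n$, and we give it one of them that is not reserved. In both cases the color used is not reserved for any $u>n$, so the other reservations remain valid. Cancel the reservation of $n$, if any, and those of the integers that are no longer critical.

An integer that has just become critical had more than $2m$ open colors and has lost at most one. It therefore has $2m$ open colors, while there are at most $2m-1$ other critical integers. So we can reserve colors for the new critical integers one at a time.

Every integer receives a color that is open for it, and hence each color class has the required property. The classes partition a cofinite set, so one of them belongs to the ultrafilter.
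\end{proof}

\section{Stationary strategies and single-controller games}

We begin with two positive results. The first is a quantitative reading of the argument in \cite{Ney26}.

\begin{proposition}\label{prop:stationary}
Suppose that both players have stationary limiting-average optimal strategies, and let $v$ be the limiting-average value at the initial state. There is a constant $C$, depending only on the game, such that every diffuse charge $\lambda$ satisfies
\[
 v-C\kappa(\lambda)\le\underline v(\lambda)
 \le\overline v(\lambda)\le v+C\kappa(\lambda).
\]
\end{proposition}

\begin{proof}
Let $y$ be a stationary optimal strategy of Player~2. Against $y$, Player~1 faces a finite MDP whose limiting-average value is at most $v$. By \cite[Remark~6]{Ney26}, there is a constant $C_0$ such that for every $\sigma$ there is a sequence $\psi$ with
\[
 \|\psi\|_\infty\le C_0,\qquad g(\sigma,y)\le v+\psi-S\psi.
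\]
Lemma~\ref{lem:kappa} gives $\lambda(\sigma,y)\le v+2C_0\kappa(\lambda)$. Exchanging the players gives the other bound.
\end{proof}

The second result uses the familiar description of the controller's strategies by state-action probabilities; see \cite{FV97}.

\begin{theorem}\label{thm:single}
A single-controller game has a value under every charge.
\end{theorem}

\begin{proof}
Assume that Player~1 controls the transitions $p(s'\mid s,a)$. Let $r(s,a,b)$ be the stage payoff and $s_1$ the initial state. Let $X$ be the set of nonnegative families $x=(x_t(s,a))$ such that
\[
 \sum_ax_1(s,a)=\mathbf 1_{\{s=s_1\}},\qquad
 \sum_ax_{t+1}(s',a)=\sum_{s,a}x_t(s,a)p(s'\mid s,a).
\]
Let $Y$ be the set of Markov strategies $y=(y_t(b\mid s))$ of Player~2. Both sets are convex. For a charge $\lambda$, put
\[
 \Phi(x,y)=\int\sum_{s,a,b}x_t(s,a)\,y_t(b\mid s)\,r(s,a,b)\,d\lambda(t).
\]

If Player~2 uses $y\in Y$, the payoff of any $\sigma$ is $\Phi(x,y)$, where $x_t(s,a)$ is the probability of $(s,a)$ at stage $t$; this $x$ belongs to $X$.

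Conversely, given $x\in X$, let Player~1 play at stage $t$ in state $s$ with probabilities proportional to $x_t(s,\cdot)$, and a fixed action if this vector is zero. Against any $\tau$, the pair $(s,a)$ then has probability $x_t(s,a)$ at stage $t$, and the two actions are conditionally independent given the current state. So the payoff is $\Phi(x,y)$ for some $y\in Y$. Therefore
\begin{equation}\label{eq:sandwich}
 \sup_X\inf_Y\Phi\le\underline v(\lambda)
 \le\overline v(\lambda)\le\inf_Y\sup_X\Phi.
\end{equation}

Let $H$ be the Hilbert space obtained from the bounded sequences, with the semi-inner product $\langle f,g\rangle=\lambda(fg)$, by factoring out the null vectors and completing. The sets $X$ and $Y$ map onto bounded convex subsets of finite powers of $H$, and $\Phi$ comes from a bounded bilinear form on these spaces. The norm closures of the two images are convex and weakly compact, and the form is weakly continuous in each variable. By Sion's theorem \cite{Sio58}, its maxmin and minmax over these closures coincide. The form is uniformly continuous in norm on bounded sets, so passing to the closures changes neither quantity. Thus the outer terms of \eqref{eq:sandwich} are equal.
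\end{proof}

\section{The token game}

The \emph{token game} $T$ has two states, $1$ and $2$. In state $h$, Player~$h$ holds a token and either keeps it or passes it to the opponent; in other words, he chooses the next state. The stage payoff is $0$ in state $1$ and $1$ in state $2$. Thus a player wins the stages at which the opponent holds the token. This is a deterministic game with perfect information.

We also define an irreducible game $T_\varepsilon$ for $0<\varepsilon<1/2$. Its set of states is $\mathbb Z_6$, which we split into
\[
 X_1=\{0,1,3\},\qquad X_2=\{2,4,5\}.
\]
The stage payoff is $0$ on $X_1$ and $1$ on $X_2$. For every $j\ne0$, the set $X_1\cap(X_1+j)$ has one or two elements. It follows that
\begin{equation}\label{eq:meet}
 X_h\cap(X_{h'}+j)\ne\emptyset
 \qquad(h,h'\in\{1,2\},\ j\ne0).
\end{equation}
In every state, an action of Player~$h$ is a pair $(u_h,w_h)\in X_h\times\{1,2\}$. Since $u_1\ne u_2$, by \eqref{eq:meet} we can fix, for each pair of actions, an element
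\[
 \xi\in(X_{w_1}-u_1)\cap(X_{w_2}-u_2).
\]
From state $s$, the game moves to $s+1$ with probability $\varepsilon$ and to $s+1+\xi$ with probability $1-\varepsilon$. The first of these transitions makes the game irreducible.

\begin{theorem}\label{thm:ultra}
For every nonprincipal ultrafilter $\mathcal U$ and every initial state,
\begin{enumerate}
\item $\underline v(u_{\mathcal U})=0$ and $\overline v(u_{\mathcal U})=1$ in $T$;
\item $\underline v(u_{\mathcal U})\le\varepsilon$ and $\overline v(u_{\mathcal U})\ge1-\varepsilon$ in $T_\varepsilon$.
\end{enumerate}
\end{theorem}

\begin{proof}
We treat the two games together, with $\varepsilon=0$ in the case of $T$.

\medskip\noindent\textbf{Step 1: The holder.}
We define a holder $h_t\in\{1,2\}$, as a function of the stage $t$ and the state $s_t$, with the following two properties.
\begin{itemize}
\item[(a)] On a set of stages that belongs to $\mathcal U$, the stage payoff is $\mathbf 1_{\{h_t=2\}}$.
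\item[(b)] Whatever the opponent does, the holder has an action \emph{keep} that ensures $h_{t+1}=h_t$, and an action \emph{pass} that gives $h_{t+1}\ne h_t$ with probability $1-\varepsilon$.
\end{itemize}
In $T$, take $h_t=s_t$.

In $T_\varepsilon$, choose $j$ such that $\{t:t\equiv j\pmod 6\}\in\mathcal U$. Put $y_t=s_t-t+j\in\mathbb Z_6$, and define $h_t$ by $y_t\in X_{h_t}$. Then (a) holds. Moreover, $y_{t+1}$ is $y_t$ with probability $\varepsilon$ and $y_t+\xi$ with probability $1-\varepsilon$. The actions $(y_t,w)$, $w\in\{1,2\}$, are available to the holder, and $(y_t,w)$ forces $y_t+\xi\in X_w$. This proves (b).

\medskip\noindent\textbf{Step 2: A family of replies.}
For $B\subseteq\mathbb N$, define a pure Markov strategy $\tau_B$ of Player~2 as follows. If he is the holder at stage $t$, he passes when $t+1\in B$ and keeps otherwise. If he is not the holder, he plays a fixed action.

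Fix a strategy $\sigma$ of Player~1 and $m\in\mathbb N$. Let $M_1=\emptyset$ and $M_n=\{h_{n-1}=1,\ h_n=2\}$ for $n\ge2$. For a finite set $F$, with the convention $\max\emptyset=0$, put
\[
 L(F)=\{n>\max F:\mathbb P_{\sigma,\tau_F}(M_n)>1/m\}.
\]
Under $\tau_F$, if Player~2 is the holder at a stage after $\max F$, he remains the holder forever. So at most one of the events $M_n$, $n>\max F$, occurs, and $|L(F)|\le m$.

\medskip\noindent\textbf{Step 3: Choice of the reply.}
Let $B\in\mathcal U$ be given by Lemma~\ref{lem:avoid}. Take $n\in B$ with $n\ge2$, and put $F=B\cap\{1,\ldots,n-1\}$. The strategies $\tau_B$ and $\tau_F$ agree before stage $n-1$, and they also agree at stage $n-1$ when $h_{n-1}=1$. Hence
\[
 \mathbb P_{\sigma,\tau_B}(M_n)=\mathbb P_{\sigma,\tau_F}(M_n)\le1/m.
\]
When $h_{n-1}=2$, the strategy $\tau_B$ passes. Consequently
$\mathbb P_{\sigma,\tau_B}(h_n=2)\le\varepsilon+1/m$.
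By (a), $u_{\mathcal U}(\sigma,\tau_B)\le\varepsilon+1/m$. Since $\sigma$ and $m$ are arbitrary, $\underline v(u_{\mathcal U})\le\varepsilon$.

Properties (a) and (b) are preserved when the players are exchanged and the payoff $r$ is replaced by $1-r$. Hence $\overline v(u_{\mathcal U})\ge1-\varepsilon$. In $T$, these bounds are equalities because the payoffs lie in $[0,1]$.
\end{proof}

\section{Charges invariant under a longer translation}

\begin{theorem}\label{thm:periodic}
Let $d\ge2$.
\begin{enumerate}
\item Let $\lambda$ be a $d$-invariant charge, and let $w$ be the largest mass that it gives to a residue class modulo $d$. In every game with perfect information and payoffs in $[0,1]$,
\[
 \overline v(\lambda)-\underline v(\lambda)\le1-w\le\frac{d-1}d.
\]
\item There are a $d$-invariant charge $\lambda$ and a deterministic game with perfect information, $2d(d-1)$ states and $0$--$1$ payoffs such that
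\[
 \underline v(\lambda)=\frac1{d+1},\qquad
 \overline v(\lambda)=\frac d{d+1}.
\]
\end{enumerate}
\end{theorem}

\begin{proof}
(1) Let $R$ be a residue class with $\lambda(R)=w$. The formula
\[
 \rho(g)=\frac1{dw}\sum_{j=0}^{d-1}\lambda(\mathbf 1_R\,S^jg)
\]
defines a charge. It is translation-invariant because
$\lambda(\mathbf 1_RS^dg)=\lambda(S^d(\mathbf 1_Rg))=\lambda(\mathbf 1_Rg)$.
Also, $\lambda(\mathbf 1_Rg)=dw\,\rho(\mathbf 1_Rg)$.

Add the stage number modulo $d$ to the state, and replace the payoff by $0$ at the stages outside $R$. The resulting game has perfect information, so by Proposition~\ref{prop:stationary} it has a value $u$ under $\rho$. In the original game, the stages outside $R$ contribute between $0$ and $1-w$ to the payoff under $\lambda$. Hence
\[
 dwu\le\underline v(\lambda)\le\overline v(\lambda)\le dwu+1-w.
\]

\medskip\noindent(2) \emph{The game.}
The stages are grouped into rounds of $d$ consecutive stages. A state consists of a holder $h\in\{1,2\}$, a level $\ell\in\{1,\ldots,d-1\}$, and the position $j\in\{1,\ldots,d\}$ of the stage in its round. The holder wins the stage if $j=\ell$, and his opponent wins it otherwise. The payoff is $1$ if Player~1 wins the stage and $0$ if Player~2 does.

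The pair $(h,\ell)$ is constant during a round. At the end of the round the holder may \emph{stay} at $(h,\ell)$, \emph{pass} to $(3-h,1)$, or, if $\ell<d-1$, \emph{raise} to $(h,\ell+1)$. The game starts with $\ell=j=1$ and either holder.

\medskip\noindent\emph{The charge.}
Group the rounds into consecutive blocks. Block $n$ consists of $d$ consecutive parts. Each of the parts $1,\ldots,d-1$ has $n$ rounds, and part $d$ has $2n$ rounds. Let $W_n$ contain the $i$th stage of every round in part $i$ of block $n$, for $i=1,\ldots,d$. Thus $|W_n|=(d+1)n$. Fix a nonprincipal ultrafilter $\mathcal U$, and put
\[
 \lambda(E)=\lim_{n\to\mathcal U}\frac{|E\cap W_n|}{(d+1)n}.
\]
The set $W_n$ is a disjoint union of $d$ arithmetic progressions with difference $d$. Replacing $E$ by $E+d$ therefore changes the numerator by at most $d$, and $\lambda$ is $d$-invariant.

\medskip\noindent\emph{A guarantee for Player~1.}
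If Player~1 always passes, he is never the holder in two consecutive rounds. He then wins at least $n$ of the $2n$ stages of $W_n$ in part $d$. So $\underline v(\lambda)\ge1/(d+1)$.

\medskip\noindent\emph{The replies of Player~2.}
For $B\subseteq\mathbb N$, let $\tau_B$ prescribe the following moves whenever Player~2 is the holder. In a block $n\in B$, he raises, if possible, at the end of each of the parts $1,\ldots,d-2$, and he passes at the end of every round of part $d$. At all other times he stays. Under $\tau_B$, if Player~2 is the holder at the start of a block, then the level is $1$.

Fix $\sigma$ and $\delta>0$. Let $M_n$ be the event that Player~1 is the holder at the start of block $n$ and raises or passes during that block. Suppose that $n\in B$ and that $M_n$ does not occur. There are two possibilities.
\begin{itemize}
\item Player~1 is the holder throughout the block, at a constant level. Then he wins exactly $n$ stages of $W_n$.
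\item Player~2 is the holder at the start of the block. Then for each $i<d$ he is the holder at level $i$ throughout part $i$, and he wins all the stages of $W_n$ in that part. In part $d$ he is the holder in at most $n$ rounds. So Player~1 wins at most $n$ stages of $W_n$.
\end{itemize}
Consequently,
\begin{equation}\label{eq:periodic}
 \frac1{|W_n|}\sum_{t\in W_n}g_t(\sigma,\tau_B)
 \le\frac1{d+1}+\mathbb P_{\sigma,\tau_B}(M_n)
 \qquad(n\in B).
\end{equation}

The last probability depends only on $B\cap\{1,\ldots,n-1\}$, because $M_n$ is decided before Player~2 makes any move in block $n$. If $F$ is finite, then $\tau_F$ always stays after block $\max F$, and from then on Player~1 can raise or pass at most $d-1$ times. Hence
\[
 L(F)=\{n>\max F:\mathbb P_{\sigma,\tau_F}(M_n)>\delta\}
\]
has at most $(d-1)/\delta$ elements. Lemma~\ref{lem:avoid} gives a set $B\in\mathcal U$ with $\mathbb P_{\sigma,\tau_B}(M_n)\le\delta$ for all $n\in B$. By \eqref{eq:periodic}, $\lambda(\sigma,\tau_B)\le1/(d+1)+\delta$.

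Thus $\underline v(\lambda)=1/(d+1)$ for either initial holder. Exchanging the players gives $\overline v(\lambda)=d/(d+1)$.
\end{proof}

\section{An arbitrary non-invariant charge}

For $c>0$, the game $G_c$ has the four states $(h,z)\in\{1,2\}\times\{0,1\}$. In state $(h,z)$, Player~$h$, the holder, chooses the next state $(h',z')$ freely. The stage payoff is
\[
 \begin{cases}
 z-z'-c,&h=1,\\
 z-z'+c,&h=2.
 \end{cases}
\]
As before, we say that the holder \emph{passes} if $h'\ne h$.

Thus the holder pays the opponent a fee $c$ at each stage. In return, he may shift one unit of payoff between consecutive stages. By Lemma~\ref{lem:kappa}, the permanent right to do so is worth $\kappa(\mu)$ under a diffuse charge $\mu$, and it is worth nothing under a patient valuation. So if $c<\kappa(\mu)$, holding the token forever is profitable under the first evaluation and costly under the second.

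\begin{theorem}\label{thm:main}
Let $\mu$ be a diffuse charge, and write $\kappa=\kappa(\mu)$. There is a patient valuation $\nu$ with the following property. For all $c,\varepsilon>0$ there is $\alpha_0>0$ such that, for $0<\alpha\le\alpha_0$ and every initial state of $G_c$, the charge
\[
 \lambda_\alpha=\alpha\mu+(1-\alpha)\nu
\]
satisfies
\begin{align}
 -\alpha(1+c)\kappa&\le\underline v(\lambda_\alpha)
   \le-\alpha(\kappa-c-\varepsilon),\label{eq:lower}\\
 \alpha(\kappa-c-\varepsilon)&\le\overline v(\lambda_\alpha)
   \le\alpha(1+c)\kappa.\label{eq:upper}
\end{align}
In particular, if $\mu$ is not translation-invariant and $0<c<\kappa$, then $G_c$ has no value under $\lambda_\alpha$ for all sufficiently small $\alpha>0$.
\end{theorem}

Since $\kappa(\lambda_\alpha)=\alpha\kappa$, the theorem also shows that the linear bound on the gap in Proposition~\ref{prop:stationary} has the right order.

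In the proof, Player~2 answers a strategy of Player~1 by dividing the stages into long blocks and distributing the blocks among $k$ pure Markov replies. Each reply passes in its own blocks and keeps the token in all the others. We show that, unless Player~1 pays substantial fees, one of these replies does well under $\mu$. We then choose $\nu$ so that, for all strategies of Player~1 at once, it is concentrated on the blocks of a successful reply.

\subsection*{Proof of the theorem}

\begin{proof}
The map $(h,z)\mapsto(3-h,1-z)$ exchanges the players and reverses the sign of the payoff. It therefore suffices to prove \eqref{eq:lower} for all four initial states. Note that the sets of strategies do not depend on $c$.

For a pair of strategies, let $(h_t,z_t)$ be the state at stage $t$, and put $a_t=\mathbb P(h_t=1)$ and $\zeta_t=\mathbb E z_t$. The sequence of expected payoffs is
\begin{equation}\label{eq:stream}
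 g=\zeta-S\zeta+c(1-2a).
\end{equation}

\medskip\noindent\emph{A guarantee for Player~1.}
If Player~1 always passes, then $a_t+a_{t+1}\le1$, that is, $1-2a\ge Sa-a$. By \eqref{eq:stream} and Lemma~\ref{lem:kappa}, he guarantees $-(1+c)\kappa(\lambda)$ under every diffuse charge $\lambda$. For every patient valuation $\nu$ we have $\kappa(\lambda_\alpha)=\alpha\kappa$. This gives the first inequality in \eqref{eq:lower}.

\medskip\noindent\emph{Construction of the replies.}
Partition $\mathbb N$ into the blocks
\[
 J_1=\{1\},\qquad J_n=\{(n-1)!+1,\ldots,n!\}\quad(n\ge2).
\]
For each $k\in\mathbb N$, use Lemma~\ref{lem:kappa} to choose a set $E_k$ with
\begin{equation}\label{eq:Ek}
 \mu(\mathbf 1_{E_k}-S\mathbf 1_{E_k})\le-\kappa+\frac1k.
\end{equation}

Consider all triples $(s,\sigma,k)$ consisting of an initial state, a strategy of Player~1 and a positive integer. There are countably many histories, so there are continuum many triples. Label them bijectively by the reals $\theta$, and let $(f_\theta)$ be the family of Lemma~\ref{lem:independent}.

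Fix a triple $(s,\sigma,k)$ with label $\theta$. We shall define a coloring $\chi:\mathbb N\to\{1,\ldots,k\}$ of the blocks. It determines pure Markov strategies $\tau^1,\ldots,\tau^k$ of Player~2 as follows. If Player~2 is the holder at a stage $t\in J_n$, then $\tau^i$ sets
\[
 z_{t+1}=\mathbf 1_{E_k}(t+1),
\]
and it passes if and only if $\chi(n)=i$. Write $a^i,\zeta^i,g^i$ for the sequences in \eqref{eq:stream} under $(\sigma,\tau^i)$, and put
\[
 p^i_n=\mathbb P_{\sigma,\tau^i}(h_t=1\text{ for all }t\in J_n).
\]

On the event in this formula, Player~2 makes no move in $J_n$. Hence $p^i_n$ is determined by $\chi(1),\ldots,\chi(n-1)$, and we may define $\chi$ recursively:
\begin{itemize}
\item If $p^i_n\ge1/k$ for some $i$, call $n$ \emph{held}, and let $\chi(n)$ be the least such $i$.
\item Otherwise call $n$ \emph{free}, and define $\chi(n)$ by $\chi(n)\equiv f_\theta(n)\pmod k$.
\end{itemize}

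\medskip\noindent\emph{The fee within a block.}
Suppose that $\chi(n)=i$. Under $\tau^i$, Player~2 is never the holder at two consecutive stages of $J_n$. Thus the number of stages of $J_n$ at which he is the holder, minus the number at which Player~1 is the holder, is at most $1$. With probability $p^i_n$, this difference equals $-|J_n|$. Taking expectations gives
\begin{equation}\label{eq:fee}
 \frac1{|J_n|}\sum_{t\in J_n}(1-2a^i_t)
 \le\frac1{|J_n|}-p^i_n
 \qquad\text{if }\chi(n)=i.
\end{equation}

\medskip\noindent\emph{A reply that does well under $\mu$.}
Assume that some integer $n_0$ is free. We claim that
\begin{equation}\label{eq:three}
 \sum_{i=1}^ka^i_t\le3\qquad\text{for all }t>n_0!.
\end{equation}

If $i\ne\chi(n)$, then $\tau^i$ does not pass in $J_n$. Therefore
\begin{equation}\label{eq:monotone}
 a^i_{t+1}\le a^i_t\quad(t\in J_n),
 \qquad a^i_{n!}=p^i_n
 \qquad\text{if }i\ne\chi(n).
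\end{equation}
We show by induction on $n\ge n_0$ that
\begin{equation}\label{eq:small}
 p^i_n<1/k\qquad\text{for all }i\ne\chi(n).
\end{equation}
This holds by definition when $n$ is free. Suppose that $n$ is held, so that $n>n_0$. For $i\ne\chi(n-1)$, the induction hypothesis and \eqref{eq:monotone} give
\[
 p^i_n\le a^i_{(n-1)!+1}\le a^i_{(n-1)!}=p^i_{n-1}<1/k.
\]
Hence $\chi(n)=\chi(n-1)$, and \eqref{eq:small} follows.

Now let $n>n_0$ and $t\in J_n$. For $i\notin\{\chi(n-1),\chi(n)\}$, relations \eqref{eq:monotone} and \eqref{eq:small} give $a^i_t\le p^i_{n-1}<1/k$. The sum in \eqref{eq:three} has at most two other terms, each at most $1$. This proves the claim.

Put $a^i_0=1$ and $b^i_t=a^i_{t-1}+a^i_t$. Since $\mu$ is diffuse, \eqref{eq:three} implies $\sum_i\mu(b^i)\le6$. Choose $i_\theta\in\{1,\ldots,k\}$ with $\mu(b^{i_\theta})\le6/k$.

Under each $\tau^i$, we have $z_t=\mathbf 1_{E_k}(t)$ whenever $t\ge2$ and $h_{t-1}=2$. So $|\zeta^i_t-\mathbf 1_{E_k}(t)|\le a^i_{t-1}$ for all $t$, and \eqref{eq:stream} gives
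\[
 g^i\le\mathbf 1_{E_k}-S\mathbf 1_{E_k}+b^i+c.
\]
Together with \eqref{eq:Ek}, this yields
\begin{equation}\label{eq:mu}
 \mu(g^{i_\theta})\le-\kappa+c+\frac7k.
\end{equation}
If no integer is free, put $i_\theta=1$; inequality \eqref{eq:mu} will not be used in that case.

\medskip\noindent\emph{Construction of the patient valuation.}
The integers $i_\theta$ have now been chosen for all $\theta$, without reference to $\nu$, $c$ or $\alpha$. By Lemma~\ref{lem:independent}, there is a nonprincipal ultrafilter $\mathcal U$ such that
\begin{equation}\label{eq:U}
 \{n:f_\theta(n)=i_\theta\}\in\mathcal U\qquad\text{for every }\theta.
\end{equation}
Define
\[
 \nu(g)=\lim_{n\to\mathcal U}\frac1{n!}\sum_{t=1}^{n!}g_t
       =\lim_{n\to\mathcal U}\frac1{|J_n|}\sum_{t\in J_n}g_t.
\]
The two limits agree because the two averages differ by at most $2\|g\|_\infty/n$. The first expression shows that $\nu$ is a patient valuation. In particular $\nu(\zeta-S\zeta)=0$, so that
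\begin{equation}\label{eq:nu}
 \nu(g^i)=c\lim_{n\to\mathcal U}\frac1{|J_n|}\sum_{t\in J_n}(1-2a^i_t).
\end{equation}

\medskip\noindent\emph{Choice of the reply.}
Given $c,\varepsilon>0$, choose an integer $k\ge7/\varepsilon$, and put
\[
 \alpha_0=\frac{c}{c+k(2+c)}.
\]
Let $0<\alpha\le\alpha_0$. Fix an initial state $s$ and a strategy $\sigma$, and consider the replies constructed for the triple $(s,\sigma,k)$, with label $\theta$.

Suppose first that the set of held integers belongs to $\mathcal U$. Then, for some $i$, so does the set of held $n$ with $\chi(n)=i$. For these $n$ we have $p^i_n\ge1/k$. By \eqref{eq:fee} and \eqref{eq:nu}, $\nu(g^i)\le-c/k$. Since $g^i\le1+c$ and $\kappa\le1$,
\[
 \lambda_\alpha(\sigma,\tau^i)
 \le\alpha(1+c)-(1-\alpha)\frac ck
 \le-\alpha
 \le-\alpha(\kappa-c-\varepsilon).
\]

Suppose next that the set of free integers belongs to $\mathcal U$. Then \eqref{eq:mu} holds. Every free $n$ with $f_\theta(n)=i_\theta$ has $\chi(n)=i_\theta$, so \eqref{eq:U} gives $\{n:\chi(n)=i_\theta\}\in\mathcal U$. By \eqref{eq:fee} and \eqref{eq:nu}, $\nu(g^{i_\theta})\le0$. Hence
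\[
 \lambda_\alpha(\sigma,\tau^{i_\theta})
 \le\alpha\Bigl(-\kappa+c+\frac7k\Bigr)
 \le-\alpha(\kappa-c-\varepsilon).
\]

In both cases Player~2 has a reply that yields at most $-\alpha(\kappa-c-\varepsilon)$. This proves \eqref{eq:lower}, and hence \eqref{eq:upper}. For the last assertion of the theorem, take $\varepsilon<\kappa-c$.
\end{proof}

\begin{corollary}\label{cor:largest}
A diffuse charge $\mu$ is translation-invariant if and only if every game with perfect information has a value under $\alpha\mu+(1-\alpha)\nu$ for every patient valuation $\nu$ and every $\alpha\in[0,1]$.

Consequently, the translation-invariant charges form the largest convex set of diffuse charges that contains the patient valuations and under which every game with perfect information has a value. Both statements remain true if only deterministic games with perfect information and four states are considered.
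\end{corollary}

\begin{proof}
The set of translation-invariant charges is convex and contains the patient valuations. Under each of its elements, every game with perfect information has a value, by \cite[Remark~7]{Ney26} or Proposition~\ref{prop:stationary}.

If $\mu$ is diffuse and not translation-invariant, Theorem~\ref{thm:main} gives a patient valuation $\nu$ and a number $\alpha\in(0,1)$ such that $G_{\kappa(\mu)/2}$ has no value under $\alpha\mu+(1-\alpha)\nu$. Every convex set that contains $\mu$ and the patient valuations contains this charge.
\end{proof}

\begin{remark}\label{rem:nonconvex}
The mixtures in Corollary~\ref{cor:largest} cannot be replaced by $\mu$ alone. Let $\rho$ be a patient valuation, and put $\mu(E)=2\rho(E\cap2\mathbb N)$. This charge is $2$-invariant and gives mass one to the even stages, so $\kappa(\mu)=1$. By Theorem~\ref{thm:periodic}(1), applied after rescaling the payoffs, every game with perfect information has a value under $\mu$. Theorem~\ref{thm:main} therefore yields two charges, each of which gives a value to every game with perfect information, and a mixture of them that does not.
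\end{remark}

\section{Stochastic games under diffuse charges}

We end with three questions. Let $\mathcal D$ be the set of diffuse charges under which every game with perfect information has a value. By the results above, $\mathcal D$ strictly contains the translation-invariant charges, contains no $\{0,1\}$-valued charge, and is not convex. The first question is to describe $\mathcal D$ itself.

The second concerns the weight $\alpha$ in Theorem~\ref{thm:main}, which our proof requires to be small. Given a diffuse charge $\mu$ that is not translation-invariant and an arbitrary $\alpha\in(0,1)$, is there a patient valuation $\nu$ with $\alpha\mu+(1-\alpha)\nu\notin\mathcal D$?

Finally, let $\gamma_d$ be the supremum of $\overline v(\lambda)-\underline v(\lambda)$ over all $d$-invariant charges $\lambda$ and all games with perfect information and payoffs in $[0,1]$. The positive result of \cite{Ney26} gives $\gamma_1=0$, and Theorem~\ref{thm:periodic} gives
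\[
 \frac{d-1}{d+1}\le\gamma_d\le\frac{d-1}d.
\]
This determines $1-\gamma_d$ up to a factor of two. We do not know the exact value of $\gamma_d$ for any $d\ge2$.

\end{document}
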